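# Estimating a Varying Anisotropy Matrix Without Local Stationarity: The Exact Number of Realizations for Noise-Free Matérn Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convolution-based nonstationary Matérn model when its $p$ local parameters take arbitrary, unrelated values in a known cube at each of $n$ sites in $[0,1]^d$. The process is Gaussian with mean zero and known smoothness $\nu$, and it is observed without noise at sites that are not strongly clustered. We prove that $p+1$ independent realizations suffice to estimate the variance-scaled anisotropy matrix consistently, on average over the sites and uniformly over all configurations, and that $p$ realizations do not. For surfaces with unit variance and a full anisotropy matrix, the number is four. For unit variance we also obtain the minimax rate. Up to logarithmic factors, the error at all but a vanishing fraction of the sites is $n^{-\nu/(2\nu+d)}$, and assuming $\nu$-Hölder parameters does not improve it. For noisy observations on a grid, any known positive Hölder exponent gives a polynomial rate.

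*Keywords:* Fixed-domain asymptotics; Gaussian process; Incidental parameters; Minimax rate; Varying anisotropy

## 1 Introduction

Multidimensional functional data often consist of a small number $m$ of realizations of a process $f(t)$, $t\in\mathbb R^d$, each recorded at a large number $n$ of sites. The empirical covariance has rank at most $m$, so the covariance function has to be learned through a model.

A standard nonstationary model is the convolution-based class of Higdon, Swall and Kern (1999) and Paciorek and Schervish (2006), which assigns an anisotropy matrix $A(t)$ to each location. Konzen, Shi and Wang (2019) write $A(t)$ in unconstrained spherical coordinates and model these as nonparametric functions. From the fit they obtain maps of nonseparability and a decomposition into eigensurfaces. One of their experiments recovers a rapidly oscillating $A(t)$ from ten realizations. Their convergence theorem concerns a finite-dimensional parameter, and they observe that local likelihood becomes biased when the process is not nearly stationary within a neighborhood.

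Existing approaches obtain replication in one of two ways. The first uses many realizations, as in Sampson and Guttorp (1992) and in the nonparametric theory of Terada and Yara (2026). The second assumes that nearby sites have similar parameters (Anderes and Chatterjee, 2009; Anderes and Stein, 2011; Risser and Calder, 2017). Fixed-domain theory is now very complete for stationary fields (Castruccio, 2026). Mies and Wilkens (2025) allow parameters with any positive Hölder exponent in a one-dimensional multifractional model. To our knowledge, no earlier result estimates a varying anisotropy matrix from a fixed number of realizations with no relation between the parameters at different sites.

The covariance formula is valid for every function $A(t)$, so one may ask whether such a relation is needed. Without it, the model has $pn$ unknown parameters and $mn$ observations. This resembles the problem of Neyman and Scott (1948), in which site-specific parameters cannot be estimated for any fixed $m$.

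In this paper we show that they can be estimated for zero-mean, noise-free Matérn processes of known smoothness with parameters in a known cube. For sites that are not strongly clustered, uniform consistency in average error is possible exactly when $m\ge p+1$. When the variance is a known constant, we also find the minimax rate up to logarithms, for every $d$ and every $\nu>0$.

Several ingredients come from elsewhere. We view the model as a Gaussian process latent variable model (Lawrence, 2005). That $p+1$ random coordinates separate almost all points of a $p$-dimensional set is the principle behind the probabilistic Takens theorem (Barański, Gutman and Śpiewak, 2020). Here, however, the embedding is unknown, and the main task is to find its correct parametrization. For this we use generalized quadratic variations (Istas and Lang, 1997) and estimation by pairwise tests (Le Cam, 1973; Birgé, 1983). We also use the randomization known as data fission (Rasines and Young, 2023; Leiner et al., 2025).

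Section 2 defines the model and explains the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Function-valued Processes with Arbitrary Varying Anisotropy

### 2.1 Nonstationary Covariance Functions

Let $f$ be a zero-mean Gaussian process on $[0,1]^d$ with covariance
$$
k(t,t')=\sigma(t)\sigma(t')\,\frac{\{\det\Sigma(t)\det\Sigma(t')\}^{1/4}}{(\det\bar\Sigma)^{1/2}}\;g\big(\sqrt Q\big),\qquad Q=(t-t')^\top\bar\Sigma^{-1}(t-t'), \tag{1}
$$
where $\Sigma=A^{-1}$ and $\bar\Sigma=\{\Sigma(t)+\Sigma(t')\}/2$. The function $g$ is the Matérn correlation with known smoothness $\nu>0$:
$$
g(x)=\int_0^\infty e^{-x^2/(4u)}\mu(du),\qquad \mu(du)=u^{\nu-1}e^{-u}\,du/\Gamma(\nu).
$$
We observe $x_i=(f_1(t_i),\dots,f_m(t_i))^\top$ for $i=1,\dots,n$, where $f_1,\dots,f_m$ are independent copies of $f$.

The target is the scaled anisotropy matrix
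$$
G=\sigma^{2/\nu}A .
$$
One cannot in general ask for more: when $d\le3$, constant parameters with the same $G$ give equivalent laws (Zhang, 2004). The matrix $G$ determines the degree of nonseparability $\rho_{12}=A_{12}/(A_{11}A_{22})^{1/2}$ and the time-lag coefficient $A_{12}/A_{22}$ of Konzen et al. (2019).

### 2.2 Parametrization and Design

We write $\sigma(t_i)=\sigma(\theta_i)$ and $A(t_i)=A(\theta_i)$ for a known map. The configuration $\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$ is unknown and otherwise unrestricted. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. We use three conditions.

**(C1)** $\Theta\subset\mathbb R^p$ is a closed cube. On a neighborhood of $\Theta$, the map $\vartheta\mapsto(\sigma(\vartheta),A(\vartheta))$ is real analytic and one-to-one, with derivative of rank $p$, $\sigma>0$ and $A$ positive definite. Neither $A$ nor $G$ is constant.

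**(C2)** The sites are distinct, and no axis-parallel cube of side $n^{-1/d}$ contains more than $\log n$ of them.

**(C3)** $|G(\vartheta)-G(\vartheta')|\ge c|\vartheta-\vartheta'|$ on $\Theta$ for some $c>0$.

Condition (C2) holds for large regular grids, with or without missing sites. It also holds with probability tending to one for independent sites with a bounded density.

In the *unit-variance model*, $\sigma=1$ and $\vartheta$ is the vector of unconstrained spherical parameters of $A$. Then $p=d(d+1)/2$, and (C1) and (C3) hold. In the *free-variance model*, $\log\sigma$ is a further coordinate of $\vartheta$. Then (C1) holds and (C3) fails.

### 2.3 Model Learning

We can write $x_i=W(t_i,\theta_i)$ for an $\mathbb R^m$-valued Gaussian field $W(t,\vartheta)$ whose law does not depend on $\theta$. This field has smoothness $\nu$ in $t$, but it is analytic in $\vartheta$. When $m=p+1$, the observations near a location $t$ therefore lie close to the hypersurface $W(t,\Theta)$, however erratic the $\theta_i$ are.

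A change in $\vartheta$ moves a point along the hypersurface. A change in $t$ also moves it in the normal direction. For a step in direction $v$, the rough part of this normal displacement has variance proportional to
$$
\gamma_v(\vartheta)=\{v^\top G(\vartheta)v\}^\nu .
$$
The normal fluctuations thus reveal $G$ at each point of the hypersurface.

The estimator compares candidate parametrizations of the hypersurface through quadratic variations of normal components. These are taken over groups of sites that are close both in location and in observed value. Since the groups depend on the data, we select them from a randomly perturbed copy of the data and correct the statistic for the selection.

## 3 Asymptotic Theory

Estimators may be randomized. The constants $C,c>0$ depend only on $d$, $\nu$, $m$ and the parametrization, unless stated otherwise.

### 3.1 Number of Realizations

**Theorem 1.** *Suppose (C1) and (C2) hold.*

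*(a) If $m\ge p+1$, there are estimators $\hat\theta_i\in\Theta$ such that*
$$
\sup_{\theta\in\Theta^n}E_\theta\Big[\frac1n\sum_{i=1}^n|G(\hat\theta_i)-G(\theta_i)|\Big]\le Cn^{-c}.
$$

*(b) If $m\le p$, then for every $n$ and all estimators $\hat G_i$,*
$$
\sup_{\theta\in\Theta^n}E_\theta\Big[\frac1n\sum_{i=1}^n|\hat G_i-G(\theta_i)|\Big]\ge c .
$$
*The same lower bound holds for estimating $\rho_{12}$ whenever $\rho_{12}$ is not constant on $\Theta$.*

The unit-variance model therefore needs exactly four realizations when $d=2$ and seven when $d=3$. The free-variance model needs five and eight.

### 3.2 Convergence Rate

**Theorem 2.** *Suppose (C1)–(C3) hold, fix $m\ge p+1$, and let $n$ be large.*

*(a) There are estimators $\hat\theta_i$ such that*
$$
\sup_{\theta\in\Theta^n}\frac1n\sum_{i=1}^nP_\theta\Big\{|\hat\theta_i-\theta_i|>n^{-\nu/(2\nu+d)}(\log n)^C\Big\}\le\frac C{\log n}.
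$$

*(b) For all estimators $\hat\theta_i$,*
$$
\sup_{\theta\in\Theta^n}\frac1n\sum_{i=1}^nP_\theta\Big\{|\hat\theta_i-\theta_i|>c\,(n\log n)^{-\nu/(2\nu+d)}\Big\}\ge c .
$$
*This remains true if the supremum is restricted to $\theta_i=\theta(t_i)$, with $\theta(\cdot)$ in a fixed ball of the Hölder space $C^\nu$ around the center of $\Theta$.*

In this sense an arbitrary anisotropy field can be estimated as accurately as a $\nu$-Hölder one. The smallest number of realizations that permits consistency already attains the optimal exponent.

### 3.3 Decomposition and Noisy Observations

**Theorem 3.** *Suppose (C1) and (C2) hold and $m\ge p+1$.*

*(a) Suppose also that (C3) holds. Let $\hat k$ be (1) evaluated at the estimates of Theorem 1(a). Then*
$$
\sup_{\theta\in\Theta^n}E_\theta\Big[\frac1{n^2}\sum_{i,j}\{\hat k(t_i,t_j)-k(t_i,t_j)\}^2\Big]\le Cn^{-c}.
$$

*(b) Let the sites form a regular grid. Suppose we observe $x_i+\varepsilon_i$, with independent $N(0,\sigma_\varepsilon^2I_m)$ errors and $\sigma_\varepsilon\le B$. Suppose $\theta_i=\theta(t_i)$, where $\theta(\cdot):[0,1]^d\to\Theta$ satisfies $|\theta(t)-\theta(t')|\le B|t-t'|^\beta$ for a known $\beta>0$. Then the bound of Theorem 1(a) is attainable uniformly over this class, with constants that also depend on $B$ and $\beta$.*

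By the Hoffman–Wielandt and Davis–Kahan inequalities, part (a) gives polynomial rates for the eigenvalues of $(k(t_i,t_j)/n)_{ij}$. It does the same for every discretized eigensurface whose spectral gap is bounded away from zero. Part (b) covers parameter fields that are much rougher than the stationary Matérn process.

## 4 Discussion

For the noise-free model (1), a fixed number of realizations can replace local stationarity. An unknown common mean costs at most one more realization, since orthogonal contrasts of $m$ realizations give $m-1$ independent centered ones.

The theorems describe the information in the data. Our estimator searches a very large finite set and is not proposed for routine computation. Its guarantees are averages over sites, and we make no claim about a prescribed site.

Two questions remain open. In the free-variance model we have the exact threshold and a polynomial rate, but not the optimal exponent. Also, the proof of Theorem 1(b) uses discontinuous configurations. It does not decide whether fewer realizations suffice for Hölder fields with exponent at most $\nu$.

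---

# SUPPLEMENTARY MATERIAL

## S Proofs

### S.1 Auxiliary Results

Let $\Omega_j=\{\vartheta\in\mathbb C^p:\operatorname{dist}(\vartheta,\Theta)<j\epsilon_0\}$ and $\Theta^+=\{\vartheta\in\mathbb R^p:\operatorname{dist}(\vartheta,\Theta)\le\epsilon_0\}$. Fix $\epsilon_0$ so small that (C1) holds on $\Theta^+$ and that, on $\Omega_4$, the functions $\sigma$, $\Sigma$ and $(\det\Sigma)^{1/4}$ are holomorphic and bounded with $\operatorname{Re}\Sigma\ge cI$.

Let $\mathbb B$ consist of $m$ independent white noises on $(0,\infty)\times\mathbb R^d$ with control measure $\mu(du)\,d\xi$. Define
$$
q(u,\xi;\vartheta)=\sigma(\vartheta)\{\det\Sigma(\vartheta)\}^{1/4}(u/\pi)^{d/4}e^{-u\xi^\top\Sigma(\vartheta)\xi/2},
$$
$$
W(t,\vartheta)=\int\{\cos(\xi^\top t)+\sin(\xi^\top t)\}\,q(u,\xi;\vartheta)\,\mathbb B(du,d\xi).
$$
Since $q$ is even in $\xi$, a Gaussian integral shows that each coordinate of $W$ has covariance
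$$
\sigma\sigma'\,\frac{(\det\Sigma\det\Sigma')^{1/4}}{(\det\bar\Sigma)^{1/2}}\int_0^\infty e^{-Q/(4u)}\mu(du). \tag{2}
$$
We may therefore take $x_i=W(t_i,\theta_i)$.

For $0<r\le1$, write $W=L_r+H_r$, where $L_r$ is the integral over $u>r^2$ and $H_r$ is the integral over $u\le r^2$. These two fields are independent. The covariance $k_r(t,\vartheta;t',\vartheta')$ of a coordinate of $H_r$ is (2) with the integral stopped at $r^2$.

Put $\nu_1=\min(\nu,1)$. For any derivative $\partial$ of order at most two in $(\vartheta,\vartheta')\in\Theta^2$,
$$
|\partial k_r|\le Cr^{2\nu}e^{-c|t-t'|^2/r^2},\qquad |\partial k_r(t+e,\cdot)-\partial k_r(t,\cdot)|\le Cr^{2\nu}(|e|/r)^{\nu_1}. \tag{3}
$$
The second bound holds because the integrand changes by at most $C\min(1,|e|/\sqrt u)$.

For fixed $t$, a coordinate of $W(t,\cdot)$ has covariance $\langle q_\vartheta,q_{\vartheta'}\rangle$, where $q_\vartheta=q(1,\cdot\,;\vartheta)\in L^2(\mathbb R^d)$. The coefficients of the quadratic polynomial $\log q_\vartheta$ determine $(\sigma,A)$ smoothly. So $\vartheta\mapsto q_\vartheta$ is an injective immersion, and by compactness
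$$
\|q_\vartheta-q_{\vartheta'}\|_{L^2}\ge c|\vartheta-\vartheta'|\quad\text{on }\Theta^+ . \tag{4}
$$

**Lemma 1.** *Let $t_0\in\mathbb R^d$ and $0<r\le1$. The field $L_r$ is holomorphic on $\{t\in\mathbb C^d:|t-t_0|<2dr\}\times\Omega_3$, and $r^{-\nu}H_r(t_0,\cdot)$ is holomorphic on $\Omega_3$. In each case the supremum $S$ of the norm of the field satisfies $E\exp(cS^2)\le C$.*

*Proof.* Let $|t-t_0|<3dr$, $\vartheta\in\Omega_4$ and $u>r^2$. The squared modulus of the integrand is at most $Cu^{d/2}\exp(6dr|\xi|-cu|\xi|^2)$, whose integral in $\xi$ is bounded. Hence $E|L_r|^2\le C$ on this larger domain. Likewise $E|H_r(t_0,\vartheta)|^2\le C\mu(0,r^2]\le Cr^{2\nu}$ on $\Omega_4$.

Expanding $\mathbb B$ in an orthonormal basis gives a series of holomorphic functions. It converges almost surely in $L^2$ of the larger domain, hence locally uniformly. For holomorphic $F$, the function $\exp(c|F|^2)$ is subharmonic. Its supremum over the smaller domain is therefore at most a constant times its average over the larger one. Taking expectations completes the proof. ∎

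Call a map $F:\Theta^+\to\mathbb R^m$ *$\eta$-stable at $\vartheta$* if $|F(\vartheta')-F(\vartheta)|\ge\eta|\vartheta'-\vartheta|$ for all $\vartheta'\in\Theta^+$.

**Lemma 2.** *Let $m=p+1$, $\vartheta\in\Theta$, $t\in\mathbb R^d$ and $0<\eta\le1\le\Lambda$. The probability that $W(t,\cdot)$ is not $\eta$-stable at $\vartheta$ is at most $C\Lambda^p\eta+Ce^{-c\Lambda^2}$.*

*Proof.* For $x\ge0$ and unit vectors $e$ with $\vartheta+xe\in\Theta^+$, consider the difference quotient
$$
Y(x,e)=\int_0^1\partial_\vartheta W(t,\vartheta+zxe)\,e\,dz .
$$
By Lemma 1 and Cauchy's estimates, $Y$ is $C\Lambda$-Lipschitz except with probability $Ce^{-c\Lambda^2}$. Its index set has an $(\eta/\Lambda)$-net with at most $C(\Lambda/\eta)^p$ points. If $|Y|<\eta$ somewhere, then $|Y|\le C\eta$ at a point of the net. By (4), the $p+1$ independent coordinates of $Y$ have variance at least $c$. Each point of the net thus contributes probability at most $C\eta^{p+1}$. ∎

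### S.2 Construction of the Estimator

Extra realizations may be discarded, so let $m=p+1$. Put
$$
h=n^{-1/d},\qquad \ell=n^{-1/(2\nu+d)},\qquad \delta=\ell^\nu,\qquad N=n\ell^d=\delta^{-2}.
$$
Both upper bounds will follow from one statement.

**Proposition.** *Under (C1) and (C2) there are $c_0,C>0$ with the following property. For all large $n$ and every $\Lambda\in[\log n,n^{c_0}]$, there is an estimator such that, for every $\theta\in\Theta^n$, the expected number of sites violating*
$$
|G(\hat\theta_i)-G(\theta_i)|\le\Lambda^C\delta+C\Lambda^{-1}|\hat\theta_i-\theta_i| \tag{5}
$$
*is at most $Cn/\Lambda$.*

The tuning parameters are chosen in the following order. First set
$$
\eta=\Lambda^{-p-2},\quad \epsilon=\eta^2\Lambda^{-4},\quad D=\lceil\log^2n\rceil,\quad R=\lceil\Lambda^{2(d+m)+1}\rceil,\quad M=\lceil2R\Lambda\rceil .
$$
Next let $\kappa=\Lambda^{-a}$, where the constant $a$ is so large that
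$$
\kappa\le\epsilon/2,\qquad R\kappa^{\nu_1}(M/\epsilon)^{2\nu}\le\Lambda^{-2}. \tag{6}
$$
An integer constant $J$ is then fixed in Step 3 below. For $1\le j\le J$, put $w_j=M^jh$ and $r_j=4w_j/\epsilon$. Finally put
$$
\lambda=\Lambda^bh^\nu,\qquad \Delta=\Lambda^b\delta .
$$
The constant $b$ is fixed at the end of Section S.3, and it is large enough that $r_J^\nu\le\lambda$.

Once $b$ is fixed, take $c_0$ so small that every power of $\Lambda$ that occurs is negligible compared with $\delta^{-1}$, $\delta/h^\nu$ and $\ell/h$. This is possible because these three quantities are positive powers of $n$. In particular, $5\Lambda\lambda\le\delta$ and $\Lambda^{2b}\delta\le1$.

We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le\Lambda^CY$ with an exponent $C$ that *does not depend on $b$*.

Cover $[0,1]^d$ by at most $Cn/N$ disjoint cubes of side $\ell$, called cells, and treat each cell separately. Fix a cell with center $t_*$. Let $n_*\le CN\log n$ be the number of its sites.

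**Step 1: candidates.** Consider the holomorphic maps from $\{|t-t_*|<2d\ell\}\times\Omega_3$ to $\mathbb C^m$ that are bounded by $\Lambda$ and real at real points. Let $\mathcal U$ be a $\delta$-net within this class for the supremum norm on the cell times $\Omega_2$. Truncating Taylor series at degree $C\log n$ on finitely many polydiscs, and rounding the coefficients, shows that we may take
$$
\log|\mathcal U|\le C(\log n)^{d+p+1}.
$$

For $U\in\mathcal U$, let $\Theta_i^U$ be the set of points of $\Theta$ at which $U(t_i,\cdot)$ is $(\eta/2)$-stable. The restriction of $U(t_i,\cdot)$ to $\Theta_i^U$ has a $(2/\eta)$-Lipschitz inverse. By Kirszbraun's theorem, followed by projection onto $\Theta$, this inverse extends to a $(2/\eta)$-Lipschitz map $F_i^U:\mathbb R^m\to\Theta$. If $\Theta_i^U$ is empty, take $F_i^U$ constant.

**Step 2: perturbed data.** Draw independent $\zeta_i\sim N(0,I_m)$ and set
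$$
y_i=x_i+\lambda\zeta_i,\qquad \theta_i^U=F_i^U(y_i).
$$
Site $i$ is *good for $U$* if $y_i$ is within $3\Lambda\delta$ of $U(t_i,\Theta_i^U)$. A candidate is *admissible* if at most $n_*/\Lambda$ sites are not good for it.

**Step 3: groups.** Fix an ordered pair $(U,U')$ of candidates. Fix a vector $v\in\{0,1\}^d$ with one or two nonzero entries, and a scale $s\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $s\le\operatorname{diam}\Theta$. Put $z_i=\theta_i^{U'}-\theta_i^U$ and
$$
\mathcal E=\big\{i\text{ good for }U\text{ and }U':\ s\le|z_i|<2s,\ \ \gamma_v(\theta_i^{U'})-\gamma_v(\theta_i^U)\ge s/\Lambda\big\}.
$$
A test is run if and only if $|\mathcal E|\ge N/\Lambda^2$. Suppose this is the case. For $i\in\mathcal E$, choose a unit vector $\mathbf n_i$ orthogonal to the $p$ columns of $\partial_\vartheta U(t_i,\theta_i^U)$. Let $\bar t_i$ be a point of $h\mathbb Z^d$ nearest to $t_i$.

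Color $\mathcal E$ so that any two sites of the same color have the following properties:

- their values of each of $\theta_i^U$, $y_i$, $\mathbf n_i$ and $z_i/s$ differ by at most $\kappa$;
- their lattice points $\bar t_i$ are distinct and congruent modulo $h\lceil1/\kappa\rceil\mathbb Z^d$.

Good sites have $|y_i|\le2\Lambda$, so by (C2) we need at most $(\Lambda/\kappa)^C$ colors. Fix $J$ so that this number is at most $\Lambda^{J-3}$.

Cover the lattice points of the cell's sites by at most $CN/M^J$ disjoint runs. Each run consists of $M^J$ consecutive lattice points on a line parallel to $v$. Regard a run as the leaves of an $M$-ary tree of depth $J$. If a run contains more than $(2R)^J$ sites of one color, some node has more than $2R$ children containing such sites. Take one site from each of $R$ pairwise nonadjacent such children. Call these sites a *group*, remove them, and repeat.

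The number of sites left over is at most
$$
CNM^{-J}\Lambda^{J-3}(2R)^J\le CN\Lambda^{-3}\le|\mathcal E|/2 .
$$
Keep only the groups whose node has the most frequent height $j$, and write $w=w_j$ and $r=r_j$. At least $N/(2\Lambda^2RJ)$ disjoint groups remain. Label one site of each group by $0$. Within a group, $\bar t_i=\bar t_0+\tau_iv$, and for $i\ne i'$,
$$
w/M\le|\tau_i-\tau_{i'}|\le w,\qquad h\le\kappa w,\qquad |t_i-t_0|\le2w . \tag{7}
$$
The middle inequality follows from the congruence condition.

**Step 4: tests.** On each group choose a unit vector $(c_i)$ such that
$$
\sum_ic_i\tau_i^{\,l}=0\quad(0\le l\le D),\qquad \sum_ic_i\,\mathbf n_i\,P(t_i,y_i)=0 \tag{8}
$$
for every polynomial $P$ of degree at most $D$. This is possible because there are fewer than $R$ linear constraints. Let $\mathbf C$ be the matrix with one row per group and entries $c_i\mathbf n_i^\top$. Its rows are orthonormal. All choices are made by fixed measurable rules, so $\mathbf C$ is a function of $\mathcal E$ and $(y_i)_{i\in\mathcal E}$.

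For a configuration $\vartheta=(\vartheta_i)$ on the cell, let $K(\vartheta)$ be the matrix with blocks $k_r(t_i,\vartheta_i;t_{i'},\vartheta_{i'})I_m$. Define
$$
V(\vartheta)=\operatorname{tr}\{\mathbf CK(\vartheta)\mathbf C^\top\},\qquad
T=\big|\mathbf C\{x-\lambda^{-1}K(\theta^U)\zeta\}\big|^2-\lambda^{-2}\big|\mathbf CK(\theta^U)\big|^2 .
$$
The candidate $U'$ loses the test if $T\le\{V(\theta^U)+V(\theta^{U'})\}/2$. Otherwise $U$ loses.

**Step 5: selection.** Choose an admissible $\hat U$ that loses no test, and set $\hat\theta_i=\theta_i^{\hat U}$. If there is no such candidate, return the center of $\Theta$.

### S.3 Proof of the Proposition

Bounding row sums with (3) and (C2), and using $h\le r\lesssim h$, gives
$$
\|K(\vartheta)\|\lesssim h^{2\nu},\qquad \|K(\vartheta)-K(\vartheta')\|\lesssim h^{2\nu}\max_i|\vartheta_i-\vartheta_i'| . \tag{9}
$$
For a principal submatrix, the maximum need only be taken over its sites.

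Let $\mathcal A$ be the event on which all of the following hold:

- the suprema of Lemma 1 are at most $\Lambda$ for $r\in\{\ell,r_1,\dots,r_J\}$, at the center and at every site of the cell;
- $|\zeta_i|\le\Lambda$ at every site;
- $W(t_i,\cdot)$ is $\eta$-stable at $\theta_i$ for all but $n_*/\Lambda$ sites.

Lemmas 1 and 2 and Markov's inequality give $P(\mathcal A)\ge1-C/\Lambda$.

On $\mathcal A$, choose $U^*\in\mathcal U$ within $\delta$ of $L_\ell$. Then, for every site and every $r=r_j$,
$$
\sup_{\Omega_2}|U^*(t_i,\cdot)-W(t_i,\cdot)|\le2\Lambda\delta,\quad
\sup_{\Omega_2}|U^*(t_i,\cdot)-L_r(t_i,\cdot)|\le3\Lambda\delta,\quad
|y_i-L_r(t_i,\theta_i)|\le2\Lambda\lambda . \tag{10}
$$

**Lemma 3.** *On $\mathcal A$, the candidate $U^*$ is admissible. If $y_i$ is within $4\Lambda\delta$ of $U^*(t_i,\Theta_i^{U^*})$, then $|\theta_i^{U^*}-\theta_i|\lesssim\delta$, and the least singular value of $\partial_\vartheta L_r(t_i,\theta_i)$ is at least $\eta/4$.*

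*Proof.* By (10), $|y_i-U^*(t_i,\theta_i)|\le3\Lambda\delta$ at every site. By Cauchy's estimates, $U^*(t_i,\cdot)-W(t_i,\cdot)$ is $(\eta/2)$-Lipschitz on $\Theta^+$. Hence every site at which $W$ is $\eta$-stable is good for $U^*$.

Now let $\vartheta\in\Theta_i^{U^*}$ satisfy $|y_i-U^*(t_i,\vartheta)|\le4\Lambda\delta$. Stability gives $|\theta_i-\vartheta|\le14\Lambda\delta/\eta$. The Lipschitz property of $F_i^{U^*}$ gives $|\theta_i^{U^*}-\vartheta|\le8\Lambda\delta/\eta$. Finally, $\partial_\vartheta U^*(t_i,\vartheta)$ has least singular value at least $\eta/2$, and by (10) it differs from $\partial_\vartheta L_r(t_i,\theta_i)$ by $O_*(\delta)$. ∎

The next lemma shows that the two candidates in a test predict different values of the statistic.

**Lemma 4.** *In every test that is run, $V(\theta^{U'})-V(\theta^U)\ge\Lambda^{-C}sNh^{2\nu}$, with $C$ independent of $b$.*

*Proof.* A group contributes
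$$
\sum_{i,i'}c_ic_{i'}\,\mathbf n_i^\top\mathbf n_{i'}\int_0^1\nabla k_r(t_i,\theta_i^U+xz_i;\,t_{i'},\theta_{i'}^U+xz_{i'})\cdot(z_i,z_{i'})\,dx
$$
to the difference, where the gradient is in the two parameter arguments. Replace $\mathbf n_i,\theta_i^U,z_i$ by their values at site $0$, and replace $t_i$ by $\bar t_i$. By (3), (7) and $(\sum|c_i|)^2\le R$, this changes the contribution by at most $CR\kappa^{\nu_1}sr^{2\nu}$. By (6), the change is at most $C\Lambda^{-2}s(w/M)^{2\nu}$.

After the replacement, the contribution equals $\varphi(\theta_0^{U'})-\varphi(\theta_0^U)$, where
$$
\varphi(\vartheta)=\sum_{i,i'}c_ic_{i'}k_r(\tau_iv,\vartheta;\tau_{i'}v,\vartheta).
$$
Put $\alpha=v^\top A(\vartheta)v$. A change of variable in (2) gives $\varphi(\vartheta)=\gamma_v(\vartheta)\Psi(\alpha)$, with
$$
\Psi(\alpha)=\frac1{\Gamma(\nu)}\int_0^{r^2/\alpha}u^{\nu-1}e^{-\alpha u}\psi(u)\,du,\qquad
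\psi(u)=\sum_{i,i'}c_ic_{i'}e^{-(\tau_i-\tau_{i'})^2/(4u)}\ge0 .
$$
By (7) and diagonal dominance, $\psi(u)\ge1/2$ for $u\le c(w/M)^2$. Hence $\Psi\ge c(w/M)^{2\nu}$.

For $u\ge w^2$, expand the exponential in $\psi$. The terms $(\tau_i-\tau_{i'})^{2l}$ with $l\le D$ sum to zero by (8), so $\psi(u)\le R4^{-D}$. Since $4^{-D}$ is smaller than any power of $1/n$,
$$
|\Psi'(\alpha)|\le Cr^2\Psi(\alpha)+Cr^{2\nu}R4^{-D}\le\Lambda^{-2}\Psi(\alpha).
$$
The two values of $\Psi$ therefore have ratio $1+O(s\Lambda^{-2})$, while $\gamma_v$ increases by at least $s/\Lambda$. Each group thus contributes at least $c\Lambda^{-1}s(w/M)^{2\nu}\ge c\Lambda^{-1}sh^{2\nu}$. Summing over the groups proves the lemma. ∎

Write $L$ and $H$ for the vectors that stack $L_i=L_r(t_i,\theta_i)$ and $H_i=H_r(t_i,\theta_i)$, so that $x=L+H$. The contrasts of the correct candidate almost remove $L$.

**Lemma 5.** *On $\mathcal A$, in every test with $U=U^*$, each entry of $\mathbf CL$ is $O_*(\delta\lambda)$.*

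*Proof.* Fix a group. By Lemma 3, $\partial_\vartheta L_r(t_0,\theta_0)$ has a left inverse $\Pi$ with $\|\Pi\|\le4/\eta$. For complex $(t,y)$ with $|t-t_0|<\epsilon r$ and $|y-y_0|<\epsilon$, consider the map
$$
\vartheta\mapsto\vartheta-\Pi\{L_r(t,\vartheta)-y\}
$$
on the complex ball $|\vartheta-\theta_0|\le\eta\Lambda^{-2}$. By Cauchy's estimates, its derivative has norm at most $C\eta^{-1}\Lambda(\eta\Lambda^{-2}+\epsilon)\le1/2$. By (10), it moves the center of the ball by at most $C\eta^{-1}\Lambda(\epsilon+\lambda)\le C\eta\Lambda^{-3}$. It is therefore a contraction of the ball, and its fixed point $\pi(t,y)$ is holomorphic in $(t,y)$.

For a site $i$ of the group, $|t_i-t_0|\le\epsilon r/2$ and $|y_i-y_0|\le\epsilon/2$. Also $|\theta_i-\theta_0|\le\kappa+O_*(\delta)$, so $\theta_i$ lies in the ball. By (10), the contraction at $(t_i,y_i)$ moves $\theta_i$ by $O_*(\lambda)$. Hence $|\pi(t_i,y_i)-\theta_i|\lesssim\lambda$.

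The choice of $\mathbf n_i$, Lemma 3 and (10) give $|\mathbf n_i^\top\partial_\vartheta L_r(t_i,\theta_i)|\lesssim\delta$. Taylor's formula now yields
$$
\mathbf n_i^\top L_i=\mathbf n_i^\top L_r(t_i,\pi(t_i,y_i))+O_*(\delta\lambda+\lambda^2).
$$
The map $(t,y)\mapsto L_r(t,\pi(t,y))$ is holomorphic and bounded by $\Lambda$. Its Taylor polynomial of degree $D$ at $(t_0,y_0)$ has error at most $C\Lambda2^{-D}$ at the points $(t_i,y_i)$. The polynomial is annihilated by (8). Since $\lambda\le\delta$ and $\sum|c_i|\le\sqrt R$, the lemma follows. ∎

It remains to deal with the dependence of $\mathbf C$ on the data.

**Lemma 6.** *With probability at least $1-C/\Lambda$, the event $\mathcal A$ holds and every test with $U^*\in\{U,U'\}$ satisfies*
$$
T\ge V(\theta)-O_*(\Lambda^{-b}sNh^{2\nu}).
$$
*On the same event, every test with $U=U^*$ satisfies $T\le V(\theta)+O_*(\Lambda^{-b}sNh^{2\nu})$.*

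*Proof.* Fix deterministic $U,U',v,s$ and $j$, and let $r=r_j$.

*Independence.* Membership of $i$ in $\mathcal E$ has the form $y_i\in Y_i$ for a deterministic set $Y_i\subset\mathbb R^m$. Define
$$
\mathcal S=\{i:\operatorname{dist}(L_i,Y_i)\le2\Lambda\lambda\},\qquad \bar\theta_i=F_i^U(L_i).
$$
Both depend only on $L_r$. Let $\bar K$ be the matrix with rows indexed by $\mathcal S$ whose columns in $\mathcal S$ are taken from $K(\theta)$ and whose other columns are taken from $K(\bar\theta)$. Put
$$
Z=H_{\mathcal S}-\lambda^{-1}\bar K\zeta .
$$
Given $L_r$, the vectors $Z$ and $y_{\mathcal S}=L_{\mathcal S}+H_{\mathcal S}+\lambda\zeta_{\mathcal S}$ are jointly Gaussian. Their cross-covariance is $K(\theta)_{\mathcal{SS}}-K(\theta)_{\mathcal{SS}}=0$, so they are conditionally independent. The conditional covariance of $Z$ is $K(\theta)_{\mathcal{SS}}+\lambda^{-2}\bar K\bar K^\top$, which has norm $O_*(h^{2\nu})$ by (9).

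Let $\tilde{\mathbf C}$ be the result of applying Steps 3 and 4 to $\mathcal E\cap\mathcal S$. Set it to zero if no test results or if the selected height is not $j$. It is a function of $(L_r,y_{\mathcal S})$, and its rows are supported on $\mathcal S$. On $\mathcal A$ we have $\mathcal E\subset\mathcal S$ by (10). So $\tilde{\mathbf C}=\mathbf C$ whenever $\mathcal A$ holds and the test is run with height $j$.

*Concentration.* Given $(L_r,y_{\mathcal S})$, the vector $\tilde{\mathbf C}L$ is fixed, and $\tilde{\mathbf C}Z\sim N(0,S)$ with $\|S\|\lesssim h^{2\nu}$. We apply the Gaussian quadratic form inequality of Laurent and Massart (2000, Lemma 1) and the normal tail bound. With probability at least $1-4e^{-\chi}$,
$$
\big||\tilde{\mathbf C}Z|^2-\operatorname{tr}S\big|\le2\|S\|(\sqrt{n_*\chi}+\chi),\qquad
2\big|(\tilde{\mathbf C}L)^\top\tilde{\mathbf C}Z\big|\le|\tilde{\mathbf C}L|^2+2\|S\|\chi .
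$$
Take $\chi=\Lambda^{d+p+2}$ and a union bound over $(U,U',v,s,j)$. Recall that $\sqrt N=\delta N$. With probability at least $1-C/\Lambda$, the event $\mathcal A$ holds and every test satisfies
$$
\operatorname{tr}S-O_*(\delta Nh^{2\nu})\le|\mathbf CL+\mathbf CZ|^2\le\operatorname{tr}S+2|\mathbf CL|^2+O_*(\delta Nh^{2\nu}), \tag{11}
$$
where $\operatorname{tr}S=V(\theta)+\lambda^{-2}|\mathbf C\bar K|^2\lesssim Nh^{2\nu}$.

*Comparison with $T$.* Suppose now that $U^*\in\{U,U'\}$. For $i\in\mathcal S$, the point $y_i$ is within $5\Lambda\lambda\le\delta$ of a point of $Y_i$. So Lemma 3 applies at $i$, and the Lipschitz property of $F_i^U$ and $F_i^{U'}$ gives $|z_i|\lesssim s$. In either case, $|\theta_i^U-\theta_i|\lesssim s$ on $\mathcal S$. At every site we also have $|\theta_i^U-\bar\theta_i|\lesssim\delta$.

By (9), $\bar K$ therefore differs from the corresponding rows of $K(\theta^U)$ by $O_*(sh^{2\nu})$ in operator norm. Since $\lambda=\Lambda^bh^\nu$, it follows that
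$$
\mathbf C\{x-\lambda^{-1}K(\theta^U)\zeta\}=\mathbf CL+\mathbf CZ+\mathbf e,\qquad |\mathbf e|\lesssim\Lambda^{-b}s\sqrt N\,h^\nu,
$$
$$
\lambda^{-2}\big||\mathbf C\bar K|^2-|\mathbf CK(\theta^U)|^2\big|\lesssim\Lambda^{-2b}sNh^{2\nu}.
$$

For the lower bound, note that $|X|^2\ge X_0\ge0$ implies $|X+\mathbf e|^2\ge X_0-2|\mathbf e|\sqrt{X_0}$. Apply this with $X_0$ the positive part of the left side of (11), and use $\delta\le\Lambda^{-b}s$.

If $U=U^*$, Lemma 5 gives $|\mathbf CL|^2\lesssim N\delta^2\lambda^2\le\delta Nh^{2\nu}$. The upper bound then follows from the right side of (11) and the triangle inequality. ∎

We now finish the proof of the Proposition. Work on the event of Lemma 6. In any test involving $U^*$, the sites used are good for $U^*$. So Lemma 3 and (9) give
$$
|V(\theta)-V(\theta^{U^*})|\lesssim\delta Nh^{2\nu}\le\Lambda^{-b}sNh^{2\nu}.
$$
Fix $b$ so large that this error and the error in Lemma 6 together are less than half the gap in Lemma 4. Then $U^*$ loses no test. It is admissible, so $\hat U$ exists.

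Neither $\hat U$ nor $U^*$ loses a test, so no test is run between them in either order. Each of the at most $C\log n$ sets $\mathcal E$ belonging to this pair thus has fewer than $N/\Lambda^2$ sites. Discard these sites, and also those that are not good for both candidates. At most $C(n_*+N)/\Lambda$ sites are discarded.

At each remaining site, either $|\hat\theta_i-\theta_i^{U^*}|<\Delta$, or
$$
|\gamma_v(\hat\theta_i)-\gamma_v(\theta_i^{U^*})|\le|\hat\theta_i-\theta_i^{U^*}|/\Lambda\quad\text{for every }v.
$$
The numbers $\gamma_v^{1/\nu}=v^\top Gv$ determine $G$ linearly, and $|\theta_i^{U^*}-\theta_i|\lesssim\delta$ by Lemma 3. Hence (5) holds at these sites. The complement of the event of Lemma 6 adds at most $Cn_*/\Lambda$ to the expected number of violations. Summing over the cells completes the proof. ∎

### S.4 Proof of Theorem 1

*Part (a).* Apply the Proposition with $\Lambda=n^c$, where $c\le c_0$ is so small that $\Lambda^C\delta\le\Lambda^{-1}$. The claim follows because $\Theta$ and $G(\Theta)$ are bounded.

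*Part (b).* Extra realizations can be ignored by an estimator, so it suffices to treat $m=p$. Let $\phi$ denote $G$ or $\rho_{12}$. By analyticity, there are interior points $\vartheta^1,\vartheta^2$ of $\Theta$ with $\phi(\vartheta^1)\ne\phi(\vartheta^2)$ and $A(\vartheta^1)\ne A(\vartheta^2)$.

The $p$ partial derivatives of $q_\vartheta$ at $\vartheta^1$ are linearly independent, and each is a polynomial in $\xi$ times $q_{\vartheta^1}$. The ratio $q_{\vartheta^2}/q_{\vartheta^1}$ is not a polynomial. These derivatives and $q_{\vartheta^1}-q_{\vartheta^2}$ are therefore linearly independent. The same holds at $\vartheta^2$.

Consider $g_1,\dots,g_p\in L^2(\mathbb R^d)$ orthogonal to $q_{\vartheta^1}-q_{\vartheta^2}$, and put $F_0(\vartheta)=(\langle g_l,q_\vartheta\rangle)_{l\le p}$. Then $F_0(\vartheta^1)=F_0(\vartheta^2)$. The Jacobian determinants of $F_0$ at the two points are nonzero polynomials in $(g_1,\dots,g_p)$. We choose the $g_l$ so that neither vanishes.

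Take small balls $B_1\ni\vartheta^1$ and $B_2\ni\vartheta^2$ in $\Theta$ such that $\phi(B_1)$ and $\phi(B_2)$ are a positive distance apart. By the inverse function theorem, there are a ball $B_0\subset\mathbb R^p$ and a bounded $C^1$-neighborhood $\mathcal N$ of $F_0$ such that $F(B_1)\cap F(B_2)\supset B_0$ for all $F\in\mathcal N$.

The map $F_0$ lies in the Cameron–Martin space of $W(t_i,\cdot)$, and hence in the support of its law on $C^1(\Theta)$. That law does not depend on $t_i$. So $P\{W(t_i,\cdot)\in\mathcal N\}\ge c$.

Let the $\theta_i$ be independent and uniform on $\Theta$. When estimating $\phi(\theta_i)$, reveal $W$ and all the other parameters. The only remaining information about $\theta_i$ is $x_i=W(t_i,\theta_i)$. If $W(t_i,\cdot)\in\mathcal N$, its Jacobian is bounded, so
$$
P(\theta_i\in B_l,\ x_i\in dx\mid W)\ge c\,dx\quad\text{on }B_0,\qquad l=1,2 .
$$
For each $x\in B_0$, any estimate is at distance at least $c$ from $\phi(B_1)$ or from $\phi(B_2)$. The Bayes risk at each site is therefore bounded below by a positive constant, and so is the maximal average risk. ∎

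### S.5 Proof of Theorem 2

*Part (a).* Apply the Proposition with $\Lambda=\log n$. By (C3), the last term of (5) can be absorbed into the left side.

*Part (b).* In this proof, $\ell=(n\log n)^{-1/(2\nu+d)}$, $s=\nu+d/2$, and $\epsilon$ is a small constant. We write $\|\cdot\|_{\pm s}$ for the Sobolev norms of order $\pm s$ on $\mathbb R^d$.

Let $\phi$ be a smooth function with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. Tile $\mathbb R^d$ by cubes $o_l+[0,\ell)^d$. By averaging over shifts, we may assume that at least $2^{-d}n$ sites lie in the central parts $o_l+\ell[1/4,3/4]^d$.

Let $\vartheta^\circ$ be the center of $\Theta$ and $e$ a unit vector. For $\omega_l\in\{0,1\}$, indexed by the cubes that meet $[0,1]^d$, put
$$
\theta_\omega(t)=\vartheta^\circ+b_\omega(t)\,e,\qquad b_\omega(t)=\epsilon\ell^\nu\sum_l\omega_l\,\phi\{(t-o_l)/\ell\}.
$$
The $C^\nu$ norm of $b_\omega$ is $O(\epsilon)$. Reveal $L_\ell$ to the statistician. Each realization is then Gaussian, with mean given by $L_\ell(t_i,\theta_\omega(t_i))$ and with the covariance matrix $K_\omega$ of $H_\ell(t_i,\theta_\omega(t_i))$.

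We first compare $K_\omega$ with $K_0$. Expand one coordinate of the field as
$$
H_\ell(t,\vartheta^\circ+ze)=\sum_{j\ge0}z^jV_j(t).
$$
We have $\int_0^{\ell^2}u^{s-1}e^{-cu|\xi|^2}du\asymp(\ell^{-2}+|\xi|^2)^{-s}$. By Cauchy's estimates for $q$, the stationary field $V_j$ thus has spectral density at most $C^{j+1}(\ell^{-2}+|\xi|^2)^{-s}$. For $V_0$ there is a lower bound of the same order.

For $a\in\mathbb R^n$, let $\alpha$ be the measure with mass $a_i$ at $t_i/\ell$. Rescaling gives
$$
a^\top K_0a\asymp\ell^{2\nu}\|\alpha\|_{-s}^2,\qquad
\operatorname{Var}\sum_ia_iV_j(t_i)\le C^{j+1}\ell^{2\nu}\|\alpha\|_{-s}^2 .
$$
All derivatives of $b_\omega(\ell\,\cdot)$ up to order $\lceil s\rceil$ are $O(\epsilon\ell^\nu)$. Multiplication by this function therefore has norm $O(\epsilon\ell^\nu)$ with respect to $\|\cdot\|_{-s}$. Apply the variance bound to the weights $a_ib_\omega(t_i)^j$ and sum the standard deviations over $j\ge1$. This gives
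$$
(1-C\epsilon\ell^\nu)K_0\le K_\omega\le(1+C\epsilon\ell^\nu)K_0 . \tag{12}
$$

Now let $\omega$ and $\omega'$ differ in one coordinate. By (C2), $K_\omega-K_{\omega'}$ has rank at most $Cn\ell^d\log n$. By (12), the covariance part of the Kullback–Leibler divergence is at most $C\epsilon^2n\ell^{d+2\nu}\log n=C\epsilon^2$.

The conditional means differ by $F(t_i/\ell)$, where $F$ is a coordinate of
$$
t\mapsto L_\ell(\ell t,\theta_\omega(\ell t))-L_\ell(\ell t,\theta_{\omega'}(\ell t)).
$$
This function is smooth and supported in a unit cube. Lemma 1 and Cauchy's estimates give $E\|F\|_s^2\le C\epsilon^2\ell^{2\nu}$. The mean part of the divergence is at most
$$
C\sup_a\frac{(\int F\,d\alpha)^2}{a^\top K_0a}\le C\ell^{-2\nu}\|F\|_s^2,
$$
which has expectation at most $C\epsilon^2$.

For small $\epsilon$, the joint laws of $L_\ell$ and the data under $\omega$ and $\omega'$ are therefore within total variation distance $1/2$. At each central site of the altered cube, the two parameters differ by $\epsilon\ell^\nu$. So the error at that site exceeds $\epsilon\ell^\nu/3$ with probability at least $1/4$, on average over $\omega$ and $\omega'$. Averaging over all $\omega$ and all central sites proves the claim. ∎

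### S.6 Proof of Theorem 3

*Part (a).* The covariance (2) is bounded and Lipschitz in $(\vartheta,\vartheta')$, uniformly in $(t,t')$. The claim follows from Theorem 1(a) and (C3).

*Part (b).* The argument for (3), applied to (2), gives $E\{f(t)-f(t')\}^2\le C|t-t'|^{\min(\beta,\nu_1)}$. Take a coarse regular grid with $n'\asymp n^{a}$ points, for a small $a>0$, and let $x'$ be the vector of noise-free values there. Estimate each value by averaging the observations within distance $n^{-1/(2d)}$. The result $\tilde x$ satisfies
$$
E|\tilde x-x'|^2\le Cn'n^{-c_1}
$$
for some $c_1>0$ that does not depend on $a$.

Let $\zeta'$ be an independent standard normal vector and let $\tau=n^{-c_1/4}$. The total variation distance between the laws of $\tilde x+\tau\zeta'$ and $x'+\tau\zeta'$ is at most $E|\tilde x-x'|/\tau\le C\sqrt{n'}\,n^{-c_1/4}$.

The covariance matrix of $x'$ dominates that of its $H_r$ part. Take $r$ to be a small multiple of the spacing of the coarse grid. By (3), the latter matrix is then diagonally dominant, with least eigenvalue at least $c(n')^{-2\nu/d}$. The Kullback–Leibler divergence between the laws of $x'+\tau\zeta'$ and $x'$ is thus at most $C\tau^4(n')^{1+4\nu/d}$.

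For small $a$, the law of $\tilde x+\tau\zeta'$ is therefore within $Cn^{-c}$ of the law of $x'$ in total variation. Apply the estimator of Theorem 1(a) to $\tilde x+\tau\zeta'$. The loss is bounded, so its risk on the coarse grid is at most $Cn^{-c}$. Finally, give each original site the estimate at the nearest coarse point. By the Hölder condition, this adds at most $C(n')^{-\beta/d}$ to the error. ∎
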